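# THE STATE BELOW THE CUTOFF: CERTIFYING INTERFACES FROM NUMERICAL RANK IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank of a cross-Hessian counts the numbers through which one block of a program's inputs reaches the rest, its *interface*. A computed rank discards singular values below a cutoff $\varepsilon$, and exact identification theorems say nothing about the discarded part. We show that it can hide an interface of any dimension, even when the objective reads rank 1 everywhere and obeys Gevrey bounds of any order above one. Our main theorem is that analyticity rules this out, with constants independent of the number of inputs. Suppose a bounded analytic objective has numerical rank $r$, with the retained singular values bounded below at one point. Then it factors through an $r$-dimensional state, or through $2r+1$ linear combinations of its payoffs, with error $O(\varepsilon^\alpha)$ at every input. Without the lower bound, the exponent loses only a power of $\log\log(1/\varepsilon)$. Constant rank is not assumed, and the second block may be discrete. Together with a converse, this gives a dimension-free, nonlinear counterpart of the Eckart–Young theorem.

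## 1 INTRODUCTION

Exact low rank is fragile. A little nonlinear drag can destroy the exact summary of a control rollout. A saturated unit in a network still transmits a faint signal. In such cases an analyst computes singular values, discards those below a cutoff, and takes the number that remain as the size of the state a staged solver must carry.

Anonymous (2027) justifies this reading when the discarded singular values are exactly zero. If the stacked cross-Hessian of $f(x,y)$ has constant rank $r$ near a point, then locally $f=g(x)+H(\phi(x),y)$ with $\phi(x)\in\mathbb R^r$. The experiments there use a cutoff of $10^{-10}$, at which one network reads 6 although its exact rank is 8. Soft rank and rank drops are both listed as limitations. The question left open is whether a numerical rank of $r$ implies an approximate interface of dimension $r$, on the whole domain and for programs with many inputs.

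For a bilinear objective, the Eckart–Young theorem answers it (Eckart & Young, 1936). For a nonlinear one, the negligible directions turn from point to point. A ball in $\mathbb R^n$ has room for paths of length exponential in $n$ that follow them, and along such a path a derivative of size $\varepsilon$ can add up to a change of order one. An estimate whose constants depend on $n$ cannot exclude this.

We show that this accumulation occurs for smooth objectives and cannot occur for bounded analytic ones. In the exact theory analyticity is a convenience, since two derivatives suffice for the local decomposition (Anonymous, 2027, Proposition A.2). With a cutoff, it is the threshold on the Gevrey scale at which the reading becomes sound uniformly in the dimension. Section 2 states the positive result, Section 3 gives the counterexamples, and Section 4 explains how the proof removes the dimension.

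## 2 Certification from the Cross-Hessian

Let the *context* $x$ range over the closed unit ball $B$ of any norm on $\mathbb R^n$, such as a box or a Euclidean ball. Let the *probe* $y$ range over an arbitrary set $V$. Fix $y_*\in V$, and define the payoff differences and the pseudometric they induce:

$$u_y(x):=f(x,y)-f(x,y_*),\qquad \operatorname{dist}(x,x'):=\sup_{y\in V}|u_y(x)-u_y(x')|.$$

The *error* of a map $\phi$ on $B$ is

$$\inf_{g,H}\ \sup_{x\in B,\ y\in V}\big|f(x,y)-g(x)-H(\phi(x),y)\big|, \tag{1}$$

where $g$ and $H$ are arbitrary functions. If $D$ is the supremum of the dist-diameters of the fibers of $\phi$, the error lies between $D/4$ and $D$. We use two kinds of interface.

- $W_r(f)$ is the infimum of the errors of continuous maps from $B$ to simplicial complexes of dimension at most $r$. A complex allows the state space to branch or close up on itself.
- $E_k(f)$ is the infimum of the errors of maps $B\to\mathbb R^k$ whose coordinates are finite linear combinations of payoff differences. The program itself evaluates such an interface.

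Write $B_{\mathbb C}$ for the absolutely convex hull of $B$ in $\mathbb C^n$, and put $T_t:=B+tB_{\mathbb C}$. For $0<\varrho\le1$, call $f$ *$\varrho$-analytic* if every $u_y$ extends holomorphically to the interior of $T_\varrho$ with $|u_y|\le1$. Up to constants, this means that the $j$-th derivative in $x$ has operator norm at most $A^j j!$ for some $A$. Nothing is assumed about the dependence on $y$.

Say that $f$ has *numerical rank at most $r$ at cutoff $\varepsilon$* if, at each $x\in B$, all the covectors $Du_y(x)$ lie within $\varepsilon$ of one subspace of dimension at most $r$, in the dual norm. The subspace may vary arbitrarily with $x$. This is what a truncated cross-Hessian measures. If $V$ is convex and $f$ is $C^2$, then

$$Du_y(x)=\int_0^1 (y-y_*)^\top D_xD_yf\big(x,\ y_*+t(y-y_*)\big)\,dt .$$

So, for $V$ within distance one of $y_*$, the condition holds whenever the cross-Hessian blocks at each $x$ are within $\varepsilon$ of matrices with a common $r$-dimensional row space.

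The theorems use only the minors

$$\mu_s:=\sup\Big\{\big|\det\big[Du_{y_i}(x)\,v_j\big]_{i,j\le s}\big| \;:\; x,v_1,\dots,v_s\in B,\ \ y_1,\dots,y_s\in V\Big\}. \tag{2}$$

For $\varrho$-analytic $f$ the entries are at most $1/\varrho$. Numerical rank at most $r$ at a cutoff $\varepsilon\le1$ therefore gives $\mu_{r+1}\le C\varepsilon$. **Except in the counterexamples, $C$ and $c$ denote positive constants that depend only on $r$ and $\varrho$.** They do not depend on $n$, on the norm, or on $V$.

The easy direction is a robust form of the one-sided rank bound.

**Proposition 2.1** (A large minor forces a large error). *Every $\varrho$-analytic objective satisfies $W_r(f)\ge c\,\mu_{r+1}^2$.*

Our main result is the converse.

**Theorem 2.2** (Numerical rank certifies an interface). *Let $r\ge1$, and let $f$ be $\varrho$-analytic with $\mu_{r+1}\le\varepsilon$, where $0<\varepsilon\le10^{-2}$.*

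1. ***(Without a gap.)*** *With no further hypothesis,*
$$\max\{W_r(f),\,E_{2r+1}(f)\}\ \le\ C\,\varepsilon^{\,c/(\log\log(1/\varepsilon))^{2r}}. \tag{3}$$
2. ***(With a gap.)*** *If also $\mu_r\ge\gamma$ for some $\gamma\in(0,1]$, then*
$$\max\{W_r(f),\,E_{2r+1}(f)\}\ \le\ C_\gamma\,\varepsilon^{\alpha},\qquad \alpha=\frac{c}{\log\log(100/\gamma)}, \tag{4}$$
*where $C_\gamma$ depends only on $r$, $\varrho$ and $\gamma$.*
3. ***(Table size.)*** *Under the hypothesis of part 2, for every $\delta$ with $C_\gamma\varepsilon^\alpha\le\delta\le1$ there is a set of at most*
$$C_\gamma\,\delta^{-r}\log^{C_\gamma}(e/\delta) \tag{5}$$
*contexts such that every $x\in B$ is within distance $\delta$ of one of them in* dist.

The gap hypothesis concerns one minor at one point, so the rank may drop anywhere else. Smallness of the $(r+1)$-minors needs to hold only on a ball $x_0+\theta B\subset B$. The two-constants theorem, applied along segments from $x_0$, then gives $\mu_{r+1}\le C\varepsilon^{c(\theta,\varrho)}$. A reading on a fixed small ball thus certifies an interface on all of $B$.

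Because the error is uniform, it controls optimization and composes along a chain.

**Corollary 2.3** (Solving in stages). *Let $f(x_1,\dots,x_T)$ have each block in a unit ball. Suppose part 3 applies at every split, with the upstream blocks as context and the downstream blocks as probe. Then there are state sets of size at most (5), transitions $s_j=F_j(s_{j-1},x_j)$ from a fixed $s_0$, and stage payoffs $g_j$ such that*

$$\Big|f(x_1,\dots,x_T)-\sum_{j=1}^T g_j(s_{j-1},x_j)\Big|\le(T-1)\delta\quad\text{for all inputs.}$$

*Any optimizer of the staged problem is therefore within $2(T-1)\delta$ of the joint optimum.*

Proofs are in Appendix A.

## 3 Readings That Hide an Interface

The first example shows the mechanism at an ordinary cutoff and a modest dimension.

**Example 3.1** (Thirty-four inputs per hidden coordinate). Let $\Sigma$ be a path along the edges of $[0,1]^{34}$ that visits every vertex once. For $z$ within $1/4$ of $\Sigma$ in the sup norm, clipping each coordinate of $2z-\tfrac12$ to $[0,1]$ gives a point of $\Sigma$. Let $\pi(z)$ be the arclength position of that point, scaled to $[0,1/4]$. For a context $x=(x_1,\dots,x_k)$ of $k$ such blocks, put

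$$\chi(x)=\Big(\tfrac14-\max_i\operatorname{dist}_\infty(x_i,\Sigma)\Big)_+,\qquad f(x,i)=\min\{\chi(x),\pi(x_i)\},\qquad f(x,0)=0,$$

with $f=0$ wherever $\chi=0$.

Almost everywhere, each payoff gradient either equals $\nabla\chi$ or has norm at most $\frac12(2^{34}-1)^{-1}<10^{-10}$. The numerical rank is therefore at most 1. Yet the payoffs map $\Sigma^k$ homeomorphically onto $[0,1/4]^k$. By Lebesgue's covering theorem, every continuous interface of dimension below $k$ has error at least $1/16$.

That objective is only Lipschitz. The next theorem shows that no Gevrey condition short of analyticity repairs the reading. It also limits the rate in the analytic case.

**Theorem 3.2** (Analyticity is the threshold). *Fix $k\ge1$. The following objectives exist on Euclidean balls of finite dimension.*

1. *For each $\sigma>1$ there is $\delta_0>0$ with the following property. For every $\varepsilon>0$, some objective has $\|D^ju_y\|\le (j!)^\sigma$ on $B$ for all $j\ge0$ and all $y$, has numerical rank at most 1 at cutoff $\varepsilon$, and satisfies $\mu_1\ge\delta_0$ and $W_k(f)\ge\delta_0$.*
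2. *Let $\alpha>\alpha_0:=\log(1+\varrho)\big/\log\big((1+\varrho)/0.9\big)$. For arbitrarily small $\varepsilon$, some $\varrho$-analytic objective has numerical rank at most 1 at cutoff $\varepsilon$ and $W_k(f)\ge\varepsilon^\alpha$.*

Since $\alpha_0<\min\{1,10\varrho\}$, the linear rate of the Eckart–Young theorem fails in this class. The power law in (3) is of the right form up to the $\log\log$ factor.

## 4 Certification Without Counting Inputs

Near a well-conditioned point, all payoffs are approximately functions of $s\le r$ of them, which we collect in a map $G$. These functions describe one local sheet. To evaluate the payoffs at a distant context, we continue the sheet along a path. The difficulty is that the number of distinct continuations could grow with $n$.

The proof controls them in two steps. First, the segment to any context can be bent into a complex arc along which $G$ is exactly a polynomial of low degree. The degree depends on the conditioning and not on $n$. The coefficients of this polynomial determine all payoffs at the endpoint to high accuracy, so a few parameters replace the $n$ inputs.

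Second, any $s+1$ functions of $s$ variables have dependent differentials. In Taylor coefficients along the arcs, this identity cancels the terms of order up to $d$ in the Jacobian of the endpoint map. What remains is exponentially small in $d$. Bézout's theorem bounds the number of branches by a polynomial in $d$, because there are few parameters. The set of endpoint values is therefore thin.

## 5 Related Work: Baselines and Positioning

Exact local rank criteria go back to Leontief (1947) and, for sufficient statistics, Barankin & Katz (1959). We take the setting, the offset and the use of payoff differences from Anonymous (2027). Li et al. (2026) derive cross-Hessian rank constraints from latent-variable structure and bound the deviation from low rank when their model holds approximately. Theorem 2.2 goes from approximate rank to structure.

The closest quantitative result is Yomdin's Sard theorem (Yomdin, 1983; Yomdin & Comte, 2004), which bounds covering numbers of an image by singular values of the derivative. For fixed $n$ it gives better rates than ours, but its constants involve Bézout bounds in $n$ variables. Infinite-dimensional versions assume that the domain is rapidly approximated by finite-dimensional subspaces (Lerario et al., 2024), which fails for a ball. Bates (1993) constructs smooth rank-one surjections from Banach spaces onto the plane, and Guth (2013) constructs topologically essential maps that strongly contract volumes. Theorem 3.2 is in that tradition and keeps every derivative uniformly bounded.

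In surrogate modeling, Zahm et al. (2020) certify linear features in mean square. Bigoni et al. (2022) treat a given nonlinear feature map, assuming a Poincaré inequality on its level sets. Nouy & Pasco (2025) identify control of that constant as a main theoretical difficulty. Our theorem produces the feature map, assumes nothing about its level sets and bounds the worst-case error. It requires analyticity, which those methods do not.

Several ingredients of the proof are borrowed. Correcting an arc after division by the square of a Jacobian is Tougeron's (1972) device. Drinfeld (2002) uses such a division to obtain the finite-dimensional model of formal arc spaces due to Grinberg & Kazhdan (2000), and Lemma A.2 is a quantitative holomorphic form of that idea. The grid count follows Vitushkin, and the integration over an algebraic section follows Yomdin; see Yomdin & Comte (2004) for both. The two projection arguments adapt Kaufman (1968) and Hunt & Kaloshin (1999).

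## 6 Limitations and Scope

We do not know whether the $\log\log$ factor in (3) can be removed. The constants are not optimized and give no useful numerical guarantee at a cutoff of $10^{-10}$. The hypothesis must hold on a ball and for all probes, and we do not show that a finite sample verifies it. The proof gives no efficient way to select the probes that form the interface. Quasi-analytic classes larger than the analytic one are covered by neither theorem.

## 7 Conclusion

For bounded analytic objectives, the error of the best $r$-dimensional interface is small exactly when the $(r+1)$-minors are small, uniformly in the number of inputs. With a gap, each is bounded by a power of the other, and a staged solver needs about $\delta^{-r}$ states. In every Gevrey class of order above one, the same reading can miss arbitrarily many dimensions.

## References

Anonymous. The State Between Stages: Identifying Sufficient Statistics from Second Derivatives. Under review at ICLR, 2027.

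E. W. Barankin and M. Katz. Sufficient Statistics of Minimal Dimension. *Sankhyā*, 21, 1959.

S. M. Bates. On Smooth Rank-1 Mappings of Banach Spaces onto the Plane. *Journal of Differential Geometry*, 37, 1993.

D. Bigoni, Y. Marzouk, C. Prieur, and O. Zahm. Nonlinear Dimension Reduction for Surrogate Modeling Using Gradient Information. arXiv:2102.10351, 2022.

V. Drinfeld. On the Grinberg–Kazhdan Formal Arc Theorem. arXiv:math/0203263, 2002.

C. Eckart and G. Young. The Approximation of One Matrix by Another of Lower Rank. *Psychometrika*, 1, 1936.

M. Grinberg and D. Kazhdan. Versal Deformations of Formal Arcs. *Geometric and Functional Analysis*, 10, 2000.

L. Guth. Contraction of Areas vs. Topology of Mappings. *Geometric and Functional Analysis*, 23, 2013.

B. R. Hunt and V. Y. Kaloshin. Regularity of Embeddings of Infinite-Dimensional Fractal Sets into Finite-Dimensional Spaces. *Nonlinearity*, 12, 1999.

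R. Kaufman. On Hausdorff Dimension of Projections. *Mathematika*, 15, 1968.

W. Leontief. Introduction to a Theory of the Internal Structure of Functional Relationships. *Econometrica*, 15, 1947.

A. Lerario, L. Rizzi, and D. Tiberio. Sard Properties for Polynomial Maps in Infinite Dimension. arXiv preprint, 2024.

Z. Li, R. Cai, F. Xie, et al. Hessian Rank Constraint for Learning Structure of Nonlinear Latent Variable Models. arXiv:2609.24241, 2026.

Y. Liokumovich, B. Lishak, A. Nabutovsky, and R. Rotman. Filling Metric Spaces. *Duke Mathematical Journal*, 171, 2022.

J. Milnor. On the Betti Numbers of Real Varieties. *Proceedings of the American Mathematical Society*, 15, 1964.

A. Nouy and A. Pasco. Surrogate to Poincaré Inequalities on Manifolds for Dimension Reduction in Nonlinear Feature Spaces. arXiv:2505.01807, 2025.

J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.

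Y. Yomdin. The Geometry of Critical and Near-Critical Values of Differentiable Mappings. *Math. Ann.*, 264, 1983.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.

O. Zahm, P. G. Constantine, C. Prieur, and Y. M. Marzouk. Gradient-Based Dimension Reduction of Multivariate Vector-Valued Functions. *SIAM Journal on Scientific Computing*, 42, 2020.

## A Proofs for Certification from the Cross-Hessian

### A.1 Cited Results and the Lower Bound

On $\mathbb C^n$, $\|\cdot\|$ is the norm with unit ball $B_{\mathbb C}$. Other vectors in this appendix carry the sup norm $|\cdot|$. For directions $v_1,\dots,v_s$ we write $v\cdot t=\sum_j t_jv_j$. By Cauchy's estimates, the first two derivatives of every $u_y$ have operator norm at most $C$ on $T_{\varrho/2}$. All minors of order at most $r+1$ are therefore bounded there by a constant $C_0\ge1$.

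We use four known results.

- **Two constants.** Let $h$ be holomorphic with $|h|\le1$ on a fixed neighborhood of a segment $I\subset\mathbb C$, and let $|h|\le\eta\le1$ on $I$. Then $|h|\le\eta^{1-K\sqrt t}$ within a small distance $t$ of $I$, where $K$ depends only on $I$ and the neighborhood. This follows by comparison with the Green function of $\mathbb C\setminus I$.
- **Bézout and Milnor (1964).** A system of $k$ equations of degree at most $D$ in $k$ unknowns has at most $D^k$ nondegenerate solutions. A subset of $\mathbb R^k$ defined by any number of equations of degree at most $D$ has at most $(2D)^k$ connected components.
- **Lebesgue's covering theorem.** A continuous map from a $(k+1)$-cube to a $k$-dimensional complex has a fiber meeting two opposite faces.
- **Width and content (Liokumovich et al., 2022).** A compact metric space covered by balls of positive radii $R_i$ has a continuous map to a complex of dimension at most $k$ whose fibers have diameter at most $K_k(\sum_iR_i^{k+1})^{1/(k+1)}$. The constant $K_k$ depends only on $k$.

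*Proof of Proposition 2.1.* Let $\mu=\mu_{r+1}>0$. Minors are $C$-Lipschitz. By shrinking a near-maximizer toward the origin, we find $x_0$ with $x_0+c\mu B\subset B$ and a matrix $M=[Du_{y_i}(x_0)v_j]$ with $|\det M|\ge\mu/2$. Its entries are bounded, so $|Mt|\ge c\mu|t|$.

Take $h=c'\mu$ with $c'$ small. On the cube $|t|\le h$, the Jacobian of $t\mapsto(u_{y_i}(x_0+v\cdot t))_i$ differs from $M$ by at most $Ch\le c\mu/2$. Points on opposite faces are thus at least $c\mu h$ apart in dist. Lebesgue's theorem finishes the proof. □

### A.2 The Local Sheet

Fix $1\le s\le r$ and $a\ge2$ with $\mu_s\ge e^{-a}$. Choose a point $x_0\in B$, probes $y_1,\dots,y_s$ and directions $v_1,\dots,v_s\in B$ such that

$$G=(u_{y_1},\dots,u_{y_s}),\qquad M(x)=[Du_{y_i}(x)v_j],\qquad\Delta=\det M$$

satisfy $|\Delta(x_0)|\ge\frac34\mu_s$. The map $t\mapsto G(x_0+v\cdot t)$ is invertible near $0$. Hence there are real-analytic germs $\psi_y$ at $G(x_0)$ with

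$$\psi_y\big(G(x_0+v\cdot t)\big)=u_y(x_0+v\cdot t)\qquad\text{for small }t. \tag{6}$$

**Lemma A.1** (Sliding onto the slice). *There are $\tau=c/a^2<1$ and a holomorphic map $t(w)$ on $\{\|w\|<4\tau\}$, with $t(0)=0$, such that*

$$G(x_0+v\cdot t(w))=G(x_0+w),\qquad \sup_y\big|u_y(x_0+v\cdot t(w))-u_y(x_0+w)\big|\le Ce^a\sqrt{\mu_{s+1}}.$$

*Proof.* *Step 1: minors off the real ball.* A point of $T_\theta$ has the form $x+\theta(w_1+iw_2)$ with $x,w_1,w_2\in B$. Consider

$$\zeta\longmapsto x+\zeta_1(w_1-x)+\zeta_2(w_2-x)-\zeta_3x .$$

This map sends $[0,1/3]^3$ into $B$ and sends its complex $\varrho/12$-neighborhood into $T_{\varrho/2}$. It reaches the given point at $\zeta=(\theta,\,i\theta,\,-\theta-i\theta)$. Applying the two-constants estimate in each variable bounds every $k$-minor on $T_\theta$, for $k\le r+1$, by

$$C_0(\mu_k/C_0)^{1-C\sqrt\theta}.$$

Take $\theta=c/a^2$ with $c$ small. On $T_\theta$, all $s$-minors are then at most $2\mu_s$, and all $(s+1)$-minors are at most $C\sqrt{\mu_{s+1}}$. By multilinearity these bounds also hold for directions in $B_{\mathbb C}$. The Schwarz lemma gives $|\Delta|\ge\mu_s/2$ on $x_0+(\theta/16)B_{\mathbb C}$.

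*Step 2: the flow.* For $\sigma\in[0,1]$ put $Z=x_0+(1-\sigma)w+v\cdot t_\sigma$, and solve

$$\partial_\sigma t_\sigma=M(Z)^{-1}DG(Z)\,w,\qquad t_0=0.$$

While $Z$ stays in the ball just found, Cramer's rule gives $|\partial_\sigma t_\sigma|\le4\|w\|$, and so $\|Z-x_0\|\le(1+4s)\|w\|$. If $\tau$ is a small multiple of $\theta$, the solution exists on $[0,1]$ for $\|w\|<4\tau$ and is holomorphic in $w$.

Along the solution, $G(Z)$ is constant. By the Schur complement formula, $-\partial_\sigma u_y(Z)$ equals the $(s+1)$-minor with probes $y_1,\dots,y_s,y$ and directions $v_1,\dots,v_s,w$, divided by $\Delta(Z)$. Its modulus is at most $C\sqrt{\mu_{s+1}}/\mu_s$. Let $t(w)$ be the solution at $\sigma=1$. □

### A.3 Arcs of Low Degree

**Lemma A.2** (Polynomial arcs). *There are $q\in(0,1)$, depending only on $\varrho$, and a positive integer $\ell\le Ca$ with the following property. For every $x\in B$ there is a holomorphic map $\Gamma$ from the open unit disc to $T_{\varrho/2}$ such that $\Gamma(0)=x_0$, $\Gamma(q)=x$, and $p_x:=G\circ\Gamma$ is a polynomial curve of degree at most $\ell$ with real coefficients.*

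*Proof.* Let $\beta$ map the unit disc conformally onto the $\varrho/8$-neighborhood of $[0,1]$, with $\beta(0)=0$ and $\beta'(0)>0$. It is real on the real axis, and $q_0:=\beta^{-1}(1)$ lies in $(0,1)$. Fix $q_0<q_1<q_2<q_3<1$ and put

$$z(\lambda)=x_0+\beta(\lambda)(x-x_0)\in T_{\varrho/4}.$$

In this proof, $M$ and $\Delta$ are evaluated at $z(\lambda)$.

*Step 1: the zeros of the minor.* Let $b$ be the monic real polynomial whose zeros are those of $\Delta$ in $|\lambda|\le q_2$, with multiplicity. Since $|\Delta|\le C_0$ and $|\Delta(x_0)|\ge\frac34e^{-a}$, Jensen's formula gives $\deg b\le Ca$.

Write $\Delta=b\Delta_1$. On $|\lambda|=q_3$ we have $|b|\ge e^{-Ca}$, so $|\Delta_1|\le e^{Ca}$ inside that circle. The function $\Delta_1$ has no zeros in $|\lambda|\le q_2$, and $|\Delta_1(0)|\ge\frac34e^{-a}$. Harnack's inequality gives $|\Delta_1|\ge e^{-Ca}$ on $|\lambda|\le q_1$.

*Step 2: interpolation.* For an integer $j\ge1$ put $\omega(\lambda)=\lambda^j(\lambda-q_0)\,b(\lambda)^2$. Let $p$ be the Hermite interpolant of $G\circ z$ at the zeros of $\omega$. It has real coefficients and degree at most $j+2\deg b$, and

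$$G(z(\lambda))-p(\lambda)=\frac{\omega(\lambda)}{2\pi i}\oint_{|\zeta|=q_3}\frac{G(z(\zeta))}{\omega(\zeta)(\zeta-\lambda)}\,d\zeta .$$

Thus $R:=(G\circ z-p)/\Delta^2$ is holomorphic on $|\lambda|\le q_1$, vanishes at $0$ and $q_0$, and satisfies $|R|\le e^{Ca}(q_1/q_3)^j$ there. Taking $j=\lceil C'a\rceil$ with $C'$ large makes $|R|$ smaller than any prescribed constant.

*Step 3: exact correction.* For $\xi\in\mathbb C^s$ put $w=v\cdot(\operatorname{adj}(M)\,\xi)$. When $|\xi|\le c$, the point $z+\Delta w$ lies in $T_{\varrho/2}$, and Taylor's formula gives

$$G(z+\Delta w)-p=\Delta^2\big(R+\xi+K(\lambda,\xi)\big),\qquad K(\lambda,\xi)=\int_0^1(1-t)\,D^2G(z+t\Delta w)[w,w]\,dt.$$

The function $K$ is holomorphic with $|K|\le C|\xi|^2$. By Cauchy's estimate, $\xi\mapsto-R-K(\lambda,\xi)$ is a contraction of a small fixed ball once $|R|$ is small enough. Its fixed point is holomorphic in $\lambda$ and vanishes wherever $R$ does.

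The arc $z+\Delta w$ therefore passes through $x_0$ at $0$ and through $x$ at $q_0$, and $G$ maps it to $p$. Rescale the disc $|\lambda|<q_1$ to the unit disc and set $q=q_0/q_1$. □

### A.4 The Endpoint Map Has a Thin Image

Identify a real curve $p(\lambda)=G(x_0)+p_1\lambda+\dots+p_\ell\lambda^\ell$ with a point $p\in\mathbb R^\nu$, where $\nu=s\ell$. For a real-analytic germ $\psi$ at $G(x_0)$ and an integer $d\ge\max\{\ell,2\}$, define $c_{\psi,j}$ and $\Psi_\psi$ by

$$\psi(p(\lambda))=\sum_{j\ge0}c_{\psi,j}(p)\,\lambda^j,\qquad \Psi_\psi(p)=\sum_{j=0}^d c_{\psi,j}(p)\,q^j. \tag{7}$$

Each $c_{\psi,j}$ is a polynomial in $p$ of degree at most $j$. It depends linearly on the Taylor coefficients of $\psi$ through order $j$.

**Lemma A.3** (Thin image). *Let $m=s+1$, and let $\psi_1,\dots,\psi_m$ be any such germs. Write $c_{ij}=c_{\psi_i,j}$ and $\Psi=(\Psi_{\psi_i})_{i\le m}$, and set*

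$$\mathcal A=\{p:\ |p|\le1,\ \ |c_{ij}(p)|\le2\text{ for all }i\le m,\ j\le d\}.$$

*There is $Q_0=d^{C\ell}$ such that, if $\kappa^m>Q_0q^d$ and $R\ge\kappa>0$, the part of $\Psi(\mathcal A)$ in any ball of radius $R$ is covered by at most $Q_0(R/\kappa)^s$ cubes of side $\kappa$.*

*Proof.* *Step 1: cancellation.* Write $\mathrm d$ for the differential in $p$. For small $\lambda$, the $s+1$ functions $p\mapsto\psi_i(p(\lambda))$ factor through $p(\lambda)\in\mathbb R^s$, so the wedge of their differentials vanishes. Comparing powers of $\lambda$ gives

$$\sum_{j_1+\dots+j_m=J}\mathrm dc_{1j_1}\wedge\dots\wedge \mathrm dc_{mj_m}=0\qquad\text{for every }J.$$

For $J\le d$, the truncation in (7) removes none of these terms. Hence

$$\mathrm d\Psi_1\wedge\dots\wedge \mathrm d\Psi_m=\sum_{\substack{j_1,\dots,j_m\le d\\ j_1+\dots+j_m>d}}q^{j_1+\dots+j_m}\ \mathrm dc_{1j_1}\wedge\dots\wedge \mathrm dc_{mj_m}. \tag{8}$$

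*Step 2: an algebraic section.* For $b\in\mathbb R^\nu$ with $|b|\le1$, put

$$\mathcal E(p)=\|p-b\|_2^2+\sum_{i\le m,\ j\le d}c_{ij}(p)^2,\qquad \Lambda=\{(p,\eta)\in\mathbb R^{\nu+m}:\ \nabla\mathcal E(p)=D\Psi(p)^\top\eta\}.$$

The vector $b$ enters these $\nu$ equations only as an additive constant. By Sard's theorem we can choose it so that they cut out $\Lambda$ transversally, as an $m$-dimensional manifold. Their degrees are at most $2d$.

On $\mathcal A$ we have $\mathcal E\le R_0:=Cd$. Thus $\Psi(\mathcal A)$ lies in the compact set $Y=\Psi(\{\mathcal E\le R_0\})$. Almost every $z\in Y$ is a regular value of $\Psi$. For such $z$, the proper function $\mathcal E$ attains a minimum of at most $R_0$ on $\Psi^{-1}(z)$, and the minimizer satisfies the Lagrange equations. So $\Lambda_0=\Lambda\cap\{\mathcal E\le R_0\}$ maps onto $Y$ up to a null set.

*Step 3: volume.* Each map $(c_{1j_1},\dots,c_{mj_m})$ sends $\Lambda_0$ into $[-\sqrt{R_0},\sqrt{R_0}]^m$. The preimages in $\Lambda$ of a regular value are nondegenerate solutions of $\nu+m$ equations of degree at most $2d$, so there are at most $(2d)^{\nu+m}$ of them. The area formula and (8) give

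$$\operatorname{vol}Y\le\int_{\Lambda_0}|\mathrm d\Psi_1\wedge\dots\wedge \mathrm d\Psi_m|\le (d+1)^m\,q^d\,(2\sqrt{R_0})^m(2d)^{\nu+m}\le Q_0q^d<\kappa^m .$$

*Step 4: covering.* Since $\operatorname{vol}Y<\kappa^m$, some translate of the grid of side $\kappa$ has no vertex in $Y$. For a closed grid cube meeting $Y$, take a face of least dimension $k\ge1$ that meets $Y$. The set $Y$ misses the relative boundary of this face. The relative interior therefore contains a whole component of $Y\cap P$, where $P$ is the affine plane spanned by the face. Each such component serves at most $2^m$ cubes.

The set $Y\cap P$ is a continuous image of $\{(p,w):\mathcal E(p)+w^2=R_0,\ \Psi(p)\in P\}$. By Milnor's bound it has at most $(4d)^{\nu+1}$ components. The cubes meeting a ball of radius $R$ involve at most $C(R/\kappa)^{m-k}\le C(R/\kappa)^s$ planes of each dimension $k\ge1$. Multiplying these bounds proves the lemma. □

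### A.5 Proof of the Main Theorem

**Proposition A.4** (Covering and encoding). *There are constants $C_1,C_2$, depending only on $r$ and $\varrho$, with the following property. Suppose $1\le s\le r$ and $a\ge2$, and let $d$ be an integer with*

$$d\ge C_1a\log a,\qquad \mu_s\ge e^{-a},\qquad \mu_{s+1}\le a^{-C_1d}.$$

*Put $\kappa=q^{d/(2s+2)}$ and $Q=d^{C_2a}$. Then $Q\le\kappa^{-1/2}$, and $B$ is covered by at most $Q\kappa^{-s}$ sets of* dist*-diameter at most $Q\kappa$. Moreover $W_s(f)$ and $E_{2s+1}(f)$ are at most $e^{-cd}$.*

*Proof.* We choose $C_1$ last. As it grows, $(a\log d)/d$ tends to zero uniformly. So any factor $d^{Ca}$ can be made smaller than any fixed positive power of $q^{-d}$.

*Step 1: the arc determines the payoffs.* Fix $x\in B$ and take the arc $\Gamma$ of Lemma A.2. The Schwarz lemma gives $\|\Gamma(\lambda)-x_0\|\le3|\lambda|$. By Lemma A.1, the function

$$\lambda\longmapsto u_y\big(x_0+v\cdot t(\Gamma(\lambda)-x_0)\big)$$

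is holomorphic on $|\lambda|\le\tau$ and lies within $Ce^a\sqrt{\mu_{s+1}}$ of $u_y\circ\Gamma$ there. By (6) it equals $\psi_y(p_x(\lambda))$ near zero. Through order $d$, the Taylor coefficients of the two functions therefore differ by at most

$$Ce^a\,a^{-C_1d/2}\,\tau^{-d}\le q^d,$$

provided $C_1$ is large. The Taylor coefficients of $u_y\circ\Gamma$ and of $p_x$ are at most 1 in modulus, because these functions are bounded by 1 on the unit disc. Since $\Gamma(q)=x$, we obtain

$$|p_x|\le1,\qquad |c_{\psi_y,j}(p_x)|\le2\quad(j\le d),\qquad |u_y(x)-\Psi_{\psi_y}(p_x)|\le\frac{2q^d}{1-q}\le\kappa . \tag{9}$$

*Step 2: finitely many probes.* The functions $\tilde u_y(x):=\Psi_{\psi_y}(p_x)$ are uniformly bounded. They depend linearly on the Taylor coefficients of $\psi_y$ through order $d$, so they span a space of dimension $N\le(d+1)^s$. If $N=0$, the conclusions follow from (9).

Otherwise, choose $N$ of them whose determinant, in a fixed basis, has modulus at least half the supremum. By Cramer's rule, every $\tilde u_y$ is a combination of these with coefficients at most 2 in modulus. Let $\tilde U:B\to[-2,2]^N$ collect them, and let $U$ collect the corresponding true payoff differences. Then

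$$|U-\tilde U|\le\kappa,\qquad \operatorname{dist}(x,x')\le2N\,|\tilde U(x)-\tilde U(x')|+2\kappa. \tag{10}$$

*Step 3: counting separated points.* Let $\Pi$ be a random $k\times N$ matrix with independent entries uniform on $[-1/N,1/N]$. It does not increase sup norms. Conditioning on all columns except the one that multiplies the largest coordinate of $z\ne0$ gives

$$\Pr\big(|\Pi z|\le t\big)\le(Nt/|z|)^k. \tag{11}$$

Take $k=s+1$. For every $\Pi$, apply Lemma A.3 to the corresponding combinations of the chosen germs. This is allowed because $\kappa^{s+1}=q^{d/2}>Q_0q^d$. By (9), $\Pi\tilde U(B)\subset\Psi(\mathcal A)$.

Put $\eta=2^{s+2}Q_0N^{s+1}\kappa\le1$. Let $Z\subset\tilde U(B)$ be a maximal set with pairwise distances greater than $\eta$. Let $n(t)$ be the largest number of its points in a closed ball of radius $t$ centered in $Z$. Choose $R\in[\eta,4]$ to maximize $n(R)/R^s$. Let $Z_0$ consist of the $n_0=n(R)$ points in an extremal ball. Then $n(t)\le n_0(t/R)^s$ for every $t\ge\eta$.

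Count the ordered pairs $z,z'\in Z_0$ with $|\Pi z-\Pi z'|\le\kappa$. By Lemma A.3 and Cauchy–Schwarz, there are at least $n_0^2\kappa^s/(Q_0R^s)$ such pairs for every $\Pi$. By (11), their expected number is at most

$$n_0+n_0\sum_{j\ge0}n(2^{j+1}\eta)\Big(\frac{N\kappa}{2^j\eta}\Big)^{s+1}\le n_0+\frac{n_0^2\,(2N\kappa)^{s+1}}{R^s\eta}=n_0+\frac{n_0^2\,\kappa^s}{2Q_0R^s}.$$

Hence $n_0\le2Q_0(R/\kappa)^s$, and so

$$\#Z=n(4)\le2Q_0(4/\kappa)^s.$$

By (10), the contexts with $\tilde U(x)$ within $\eta$ of a given point of $Z$ form a set of dist-diameter at most $4N\eta+2\kappa\le d^{Ca}\kappa$. This proves the covering statement.

*Step 4: the interfaces.* The $u_y$ are uniformly Lipschitz. The metric quotient of $(B,\operatorname{dist})$ is thus a continuous, compact image of $B$. The width–content inequality gives

$$W_s(f)\le C\,(Q^{s+2}\kappa)^{1/(s+1)}\le e^{-cd}.$$

Now take $k=2s+1$ and $t=8N\eta\,(\#Z)^{2/k}\le d^{Ca}\kappa^{1/k}$. By (11) and a union bound, some $\Pi$ satisfies $|\Pi(z-z')|>4\eta$ for all $z,z'\in Z$ with $|z-z'|\ge t$. Set $\phi=\Pi U$.

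Suppose $\phi(x)=\phi(x')$, and choose $z,z'\in Z$ within $\eta$ of $\tilde U(x)$ and $\tilde U(x')$. Then $|\Pi(z-z')|\le2\eta+2\kappa\le4\eta$, so $|z-z'|<t$. By (10),

$$\operatorname{dist}(x,x')\le2N(t+2\eta)+2\kappa\le e^{-cd}.$$

This bounds $E_{2s+1}(f)$. □

*Proof of Theorem 2.2.* Put $L=\log(1/\varepsilon)$. A constant interface has error at most 1. After enlarging $C$ and $C_\gamma$, we may therefore assume that $L$ is large, depending also on $\gamma$ in parts 2 and 3.

*Part 1.* Set $L_{r+1}=L$ and $L_s=L_{s+1}/(2C_1^2\log^2L)$. Then $L_1=cL/(\log L)^{2r}\ge2$. Let $s\in\{0,\dots,r\}$ be least with $\mu_{s+1}\le e^{-L_{s+1}}$.

If $s=0$, the dist-diameter of $B$ is at most $2e^{-L_1}$. Otherwise $\mu_s>e^{-L_s}$, and we take $a=L_s$ and $d=\lfloor2C_1a\log L\rfloor$. Then $d\ge C_1a\log a$ and

$$\mu_{s+1}\le e^{-L_{s+1}}\le L^{-C_1d}\le a^{-C_1d}.$$

Proposition A.4 bounds both errors by $e^{-cd}\le e^{-cL_1}$, which gives (3).

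*Part 2.* Apply Proposition A.4 with $s=r$, $a=\log(100/\gamma)$ and $d=\lfloor L/(C_1\log a)\rfloor$.

*Part 3.* Keep this $s$ and $a$, and take the least integer $d\ge C_1a\log a$ with $Q\kappa\le\delta$. Since $Q\kappa\le\sqrt\kappa$, we have $d\le C\log(1/\delta)+Ca\log a$. Thus $\varepsilon\le a^{-C_1d}$ whenever $\delta\ge C_\gamma\varepsilon^\alpha$, after decreasing the constant in $\alpha$ if necessary. By minimality, either $d\le C_1a\log a+1$ or $\kappa\ge c\delta/Q$. In both cases $Q\kappa^{-r}$ is bounded by (5). Choose one context from each covering set. □

*Proof of Corollary 2.3.* Let the states at split $j<T$ be the contexts supplied by part 3, and let $y_*^j$ be the reference probe there. Let $s_0$ be empty. Choose $s_j$ within $\delta$ of the prefix $(s_{j-1},x_j)$, and set

$$g_j=f(s_{j-1},x_j,y_*^j)-f(s_j,y_*^j)\quad(j<T),\qquad g_T=f(s_{T-1},x_T).$$

For every downstream input $y$, we have $|f(s_{j-1},x_j,y)-f(s_j,y)-g_j|\le\delta$. Take $y=(x_{j+1},\dots,x_T)$ and sum over $j<T$. The sum telescopes to the claim. □

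## B Construction of the Hidden Interfaces

*Proof of Theorem 3.2.* Here $|\cdot|$ is Euclidean, and constants may depend on $k$ and $\sigma$. We build the objective on a Hilbert ball and restrict it to finite dimension in Step 2.

For $t\in\mathbb R^{k+1}$, let $e_t\in L^2(\mathbb R^{k+1})$ be the translates of a Gaussian normalized so that $\langle e_t,e_{t'}\rangle=e^{-|t-t'|^2/2}$. Young's convolution inequality gives

$$\int|\langle x,e_t\rangle|^2\,dt\le C\|x\|^2. \tag{12}$$

For $\|x\|\le1$, the set $I_x=\{t:|\langle x,e_t\rangle|\ge0.9\}$ has diameter at most 1. Indeed, any two of its points satisfy $\langle e_t,e_{t'}\rangle\ge2(0.9)^2-1>e^{-1/2}$.

For a profile $b$, a large number $R$ and probes $|y|\le1$, with $y_*=0$, define

$$f(x,y)=\int b(\langle x,e_t\rangle)\,\sin\big(\langle y,t\rangle/R\big)\,dt .$$

The two profiles we use are specified in Steps 3 and 4.

*Step 1: the reading.* Choose $t_x\in I_x$, or any $t_x$ if $I_x$ is empty. Put $\omega_x(v)=\int b'(\langle x,e_t\rangle)\langle v,e_t\rangle\,dt$, which does not depend on $y$. For $\|v\|\le1$,

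$$\big|D_xf(x,y)v-\sin(\langle y,t_x\rangle/R)\,\omega_x(v)\big|\le\frac CR\sup_{[-1,1]}|b'|+2\int_{I_x^c}\big|b'(\langle x,e_t\rangle)\langle v,e_t\rangle\big|\,dt. \tag{13}$$

*Step 2: the hidden cube.* Let $A=\int b(e^{-|t|^2/2})\,dt>0$. By symmetry,

$$f(e_{t_0},y)=\sin(\langle y,t_0\rangle/R)\int b(e^{-|t|^2/2})\cos(\langle y,t\rangle/R)\,dt.$$

For large $R$, the last integral is at least $0.9A$ for every probe. If $t_0$ and $t_0'$ lie on opposite faces of $[0,R]^{k+1}$, a coordinate probe gives $\operatorname{dist}(e_{t_0},e_{t_0'})\ge0.9A\sin1>0.75A$.

The set $\{e_t:t\in[0,R]^{k+1}\}$ is compact, and the payoffs are uniformly Lipschitz on the unit ball. Some finite-dimensional orthogonal projection therefore moves each of its points by less than $A/8$ in dist. Restrict $f$ to the unit ball of the range. This preserves (13) and all derivative bounds. Lebesgue's theorem, applied to the projected cube, gives $W_k(f)\ge A/8$. Since some payoff varies by at least $A/2$, we also have $\mu_1\ge A/4$.

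*Step 3: part 1.* Choose $\theta$ with $1+1/\theta<\sigma$. Let $b(z)=\exp(-(z-0.9)^{-\theta})$ for $z>0.9$, and $b(z)=0$ otherwise. This standard flat function satisfies

$$|b^{(j)}|\le C^{j+1}(j!)^{1+1/\theta}\le C'(j!)^\sigma .$$

The integrands defining $f$ and its $x$-derivatives are supported in $I_x$. Hence $\|D^ju_y\|\le C''(j!)^\sigma$ with $C''$ independent of $R$, and the right side of (13) is $O(1/R)$. Divide $f$ by $C''$, set $\delta_0=A/(8C'')$, and take $R$ large.

*Step 4: part 2.* Let $b(z)=z^d$ with $d\ge2$, so that $A=(2\pi/d)^{(k+1)/2}$. By (12), $|f|\le C(1+\varrho)^d$ on $T_\varrho$. By (12) and Cauchy–Schwarz, the right side of (13) is at most $Cd\,(0.9)^d$ for large $R$.

Dividing by $C(1+\varrho)^d$ gives a $\varrho$-analytic objective with numerical rank at most 1 at the cutoff $\varepsilon$ below, and with

$$\varepsilon=Cd\Big(\frac{0.9}{1+\varrho}\Big)^d,\qquad W_k(f)\ge c\,d^{-(k+1)/2}(1+\varrho)^{-d}.$$

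For $\alpha>\alpha_0$, the lower bound exceeds $\varepsilon^\alpha$ once $d$ is large. □
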